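# Functional Transformers without Attention: Generic Bases and a Token–Window Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional transformer of Wang, Tian and Cao [2026] turns a curve into tokens through an orthonormal basis and widens its attention window as the sample grows. We ask whether a different basis can do the work of the window. For curves in a Besov ball, it can. A bounded window is inconsistent in every basis of smooth functions. In a generic orthonormal basis, however, every continuous functional of the curve is exactly a sum of univariate functions of its scores, and transformers with no attention attain the unrestricted minimax classification risk at every sample size. We then determine the cost in tokens. With $J$ tokens and a window of $\ell$ tokens, the best basis approximates infinite-dimensional mixed or anisotropic smooth posteriors at the rate $J^{-\beta^*_\ell+o(1)}$. Here $\beta_\ell^*$ is the usual smoothness index, computed after deleting the $\ell$ highest resolution levels of each frequency block. The exponent is sharp, and it yields a phase transition in the number of tokens.

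## 1 Introduction

Most classifiers for functional data start by replacing a curve $X$ with its scores $\langle X,\psi_j\rangle$ in an orthonormal basis. Functional additive models [Müller and Yao, 2008] and density-ratio classifiers [Dai et al., 2017] then treat the scores one at a time. The functional transformer (FT) of Wang et al. [2026] is designed to capture interactions as well. Each score becomes a token, tokens at distance at most $U$ attend to each other, and a linear readout sums the token outputs.

The analysis of Wang et al. [2026] takes $U$ polynomial in the sample size. It regards any basis other than the oracle basis, in which the posterior is smooth, as a misspecification to be undone. Yet the basis determines which interactions exist in the first place. This suggests a question: *Can a change of orthonormal basis replace the expanding attention window, and how many tokens does the replacement cost?*

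We show that the basis can replace attention entirely, and we compute the cost.

**Table 1:** Comparison with related work.

| Work | Infinitely many variables | Orthonormal directions | Bounded window | Sharp exponent in the number of terms |
|---|---|---|---|---|
| Ridge approximation [Maiorov, 1999, Geuchen et al., 2024] | ✗ | ✗ | ✓ | ✓ |
| Universal approximation of functionals [Stinchcombe, 1999] | ✓ | ✗ | ✓ | ✗ |
| FT [Wang et al., 2026] | ✓ | ✓ | ✗ | ✗ |
| This paper | ✓ | ✓ | ✓ | ✓ |

**Related work.** The smoothness classes come from Okumoto and Suzuki [2022] and Takakura and Suzuki [2023]. Sums of ridge functions are known to be dense on compact subsets of Hilbert space [Stinchcombe, 1999, Krylov and Penkin, 2026]. In those results the directions depend on the target and need not be orthogonal. We use one orthonormal basis for all targets.

The closest quantitative work concerns isotropic smoothness $r$ in $d<\infty$ variables. There, sums of $J$ functions of $\ell$ linear forms achieve the exact order $J^{-r/(d-\ell)}$. This is due to Maiorov [1999] for $\ell=1$ and to Geuchen et al. [2024] in general. We know of no corresponding result for mixed or anisotropic smoothness in infinitely many variables. Like theirs, our lower bound counts sign patterns. It uses a different count, which respects anisotropy but needs a mild bound on the size of the network.

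**Contributions.**

- **Smooth bases need an expanding window.** In the oracle basis, the window needed for the minimax exponent has order $(\log n)^{1/\theta}$, where $\theta$ is the growth exponent of the coordinate smoothness.
- **A generic basis needs no attention.** Every continuous functional is additive in such a basis, and removing attention does not change the minimax risk.
- **A sharp token–window tradeoff.** A trimmed smoothness index governs the approximation error. It gives the minimax exponent for posterior estimation under a token budget, and a budget sufficient for classification at the minimax exponent.

**Notation and mathematical conventions.** Write $\mathcal H=L^2([0,1]^q)$, $[N]=\{1,\dots,N\}$ and $\sigma(t)=1/(1+e^{-t})$, and set $\operatorname{sign}0=1$. Constants $c,C>0$ may change between lines. They may depend on the function class and, except in Theorem 3.1(ii), on $U$.

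## 2 Functional transformer classifier

Curves take values in a Besov ball $\mathcal K=\mathcal S^\tau(M)\subset\mathcal H$, as in Definition 1 of Wang et al. [2026]. We use only that $\mathcal K$ is compact, convex and symmetric, and that its span $\mathcal L=\bigcup_{k\ge1}k\mathcal K$ is dense. Put $\rho=\max_{x\in\mathcal K}\|x\|_2$ and $\|v\|_{\mathcal K}=\max_{x\in\mathcal K}\langle x,v\rangle$. Sup-norms of functionals are taken over $\mathcal K$.

We observe $n$ independent copies of $(X,Y)\sim Q$ with $Y\in\{-1,1\}$. Let $h(x)=\mathbb E(Y\mid X=x)$ be the centered posterior. A score $F$ has excess misclassification risk
$$\mathcal E_Q(F)=\mathbb E\big[|h(X)|\,\mathbb 1\{\operatorname{sign}F(X)\ne\operatorname{sign}h(X)\}\big].$$
For a fitted score, the expectation includes the training data. Learning rules may be randomized.

### 2.1 Architecture

**Embedding and attention.** Given an orthonormal basis $\psi$, the tokens are $Z_j=\boldsymbol a\,\sigma(\langle x,\psi_j\rangle)+\boldsymbol E_j\in\mathbb R^D$. One attention layer with $H$ heads returns
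$$\widetilde Z_j=Z_j+\sum_{k=1}^H\sum_{|i-j|\le U}\pi^k_{ij}V_kZ_i,\qquad \pi_{ij}^k\propto\exp\langle K_kZ_i,Q_kZ_j\rangle,\quad\sum_i\pi^k_{ij}=1 .$$
The window contains at most $\ell=2U+1$ tokens. An FT is *attention-free* if $H=0$.

**Functional transformer class.** The score is $F(x)=\nu+\sum_j\omega_j\,g(\widetilde Z_j)$, where $g$ is a ReLU network. Let $\mathcal T(\psi,J,U)$ be the class of these scores with at most $J$ tokens. The subclass $\mathcal T(\psi,J,U,s)$ of *size* $s\ge1$ has depth at most $s$, and has width, $D$, $H$ and all parameter magnitudes at most $2^s$. The architectures of Wang et al. [2026] have $s$ polylogarithmic in $n$.

Every score has the form
$$F(x)=\sum_{j\le J}G_j\big((\langle x,\psi_i\rangle)_{|i-j|\le U}\big).\tag{1}$$
For size $s$, bounding the layers in turn gives $\sup|G_j|\le2^{Cs^2}$.

## 3 Minimax excess-risk theory

**Function class.** Fix an oracle orthonormal basis $\phi$, and put $\xi_j(x)=\langle x,\phi_j\rangle$ and $\mathcal G(x)=(\sigma(\xi_j(x)))_{j\ge1}$. Let $w$ range over finitely supported sequences of nonnegative integers. For $f$ on $[0,1]^\infty$, let $\zeta_wf$ be the part of its Fourier series with $\lfloor2^{w_j-1}\rfloor\le|u_j|<2^{w_j}$ for all $j$. This block contains $2^{|w|}$ frequencies, where $|w|=\sum_jw_j$.

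**Assumption 1** (Margin). $\mathbb P(|h(X)|\le t)\le c_0t^\alpha$ for all $t>0$, where $\alpha\ge0$. For lower bounds, $c_0$ exceeds the constant specified in Appendix A.

**Assumption 2** (Smoothness). The sequence $\beta_j\asymp j^\theta$ is positive and nondecreasing. Either $\gamma(w)=\sum_j\beta_jw_j$ with $\theta>0$ (mixed), or $\gamma(w)=\max_j\beta_jw_j$ with $\theta>1$ (anisotropic).

We consider posteriors $h=f\circ\mathcal G$ with $f=\sum_w\zeta_wf$ and $|f|\le1$, in one of two balls:
$$\mathcal B_\infty:\ \sup_w2^{\gamma(w)}\|\zeta_wf\|_\infty\le R,\qquad\quad \mathcal B_2:\ \sum_w2^{2\gamma(w)}\|\zeta_wf\|_2^2\le R^2 .$$
The second is the ball of Wang et al. [2026]. The first is its Hölder-type counterpart, which we use for token counts. For a family $\mathcal B$, let $\mathcal Q(\mathcal B)$ be the set of laws with $X\in\mathcal K$ and $h\in\mathcal B$ that satisfy Assumption 1.

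**Definition 1** (Trimmed smoothness index). Let $|w|_{(\ell)}$ be the sum of the entries of $w$ after its $\ell$ largest entries are deleted, and set
$$1/\beta_\ell^*=\sup_{w\ne0}\,|w|_{(\ell)}/\gamma(w).$$

The usual index is $\beta^*=\beta_0^*$. Lemma 1 shows that
$$\beta_\ell^*=\min_{d>\ell}\frac{\beta_1+\dots+\beta_d}{d-\ell}\quad\text{(mixed)},\qquad \beta_\ell^*=\Big(\sum_{j>\ell}\beta_j^{-1}\Big)^{-1}\quad\text{(anisotropic)}.\tag{2}$$
Whenever $\mathcal B_2$ appears we assume $\beta^*>1/2$, which makes its members continuous.

### 3.1 Smooth and generic bases

**Theorem 3.1** (Smooth bases). *Let $\mathcal B$ be $\mathcal B_\infty$ or $\mathcal B_2$.*

*(i) If $\psi_i,\psi_j\in\mathcal L$ for some $|i-j|>2U$, then some $Q\in\mathcal Q(\mathcal B)$ satisfies*
$$\inf_J\ \inf_{F\in\mathcal T(\psi,J,U)}\mathcal E_Q(F)>0 .$$

*(ii) Suppose $\psi=\phi$ and $cj^{-A}\phi_j\in\mathcal K$ for some $A>0$ and all $j$. Then $Q$ can be chosen so that this infimum is at least $\exp\{-C(U+1)^\theta\}$.*

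Part (i) covers Fourier bases and sufficiently regular wavelet bases. By part (ii), any polynomial rate in such an oracle basis requires $U\gtrsim(\log n)^{1/\theta}$. That order suffices for the minimax exponent over $\mathcal B_\infty$ (Section B.5).

These familiar bases turn out to be exceptional. Give the set of orthonormal bases the topology of norm convergence of each basis vector. This is the strong operator topology on the orthogonal group, so the space is Polish [Kechris, 1995, Section 9.B].

**Theorem 3.2** (Generic bases). *There is a dense $G_\delta$ set of orthonormal bases $\psi$, depending only on $\mathcal K$, with the following properties.*

*(i) Every continuous $\Phi:\mathcal K\to\mathbb R$ is the sum of a uniformly convergent series*
$$\Phi(x)=\sum_{j\ge1}a_j\exp\{\lambda_j\langle x,\psi_j\rangle\},\qquad a_j,\lambda_j\in\mathbb R .$$

*(ii) For every $n$ and every equicontinuous family $\mathcal B$ of posteriors, including $\mathcal B_\infty$ and $\mathcal B_2$,*
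$$\inf_{\widehat F\ \text{attention-free FT in }\psi}\ \sup_{Q\in\mathcal Q(\mathcal B)}\mathcal E_Q(\widehat F)\;=\;\inf_{\text{all rules }\widehat F}\ \sup_{Q\in\mathcal Q(\mathcal B)}\mathcal E_Q(\widehat F).$$

Thus, on a compact set of curves, assuming that a continuous model is additive in *some* orthonormal basis is no restriction at all.

### 3.2 Token budgets and phase transition

Theorem 3.2 places no limit on the number of tokens. We now impose one, with $U\ge0$ fixed and $\ell=2U+1$.

**Theorem 3.3** (Token–window tradeoff). *For each $\delta>0$ there is $c>0$ with the following property. Given $J,s\ge1$, put $\epsilon=c\,(Js^{2\ell+2})^{-\beta_\ell^*-\delta}$. There are $h\in\mathcal B_\infty$ and laws $Q_1,Q_2$ on $\mathcal K\times\{-1,1\}$ with posterior $h$, with $Q_2\in\mathcal Q(\mathcal B_\infty)$, such that for every basis $\psi$ and every $F\in\mathcal T(\psi,J,U,s)$:*

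*(a) $\mathbb E_{Q_1}|F(X)-h(X)|\ge\epsilon$;*

*(b) if the hinge risk $\mathbb E_{Q_2}(1-YF(X))_+$ is at most that of the constant score $1$, then $\mathcal E_{Q_2}(F)\ge\epsilon^{\alpha+1}$.*

*Conversely, for every large $J$ there is an orthonormal basis $\psi$ such that*
$$\sup_{h\in\mathcal B_\infty}\ \inf_{F\in\mathcal T(\psi,J,U,C\log J)}\|F-h\|_\infty\le J^{-\beta^*_\ell+o(1)} .$$
*For $U=0$ the approximants are attention-free.*

The bounds match whenever $C\log J\le s\le J^{o(1)}$. The lower bound lets the basis depend on the distribution, whereas the upper bound uses one basis for the whole class. Part (b) applies to every population minimizer of the hinge loss, which is the training loss of Wang et al. [2026].

**Theorem 3.4** (Phase transition in the number of tokens). *Let $\log J\asymp\log n$ and $\log^2n\le s\le n^{o(1)}$.*

*(i) For some basis $\psi$ and some rule with values in $\mathcal T(\psi,J,U,s)$,*
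$$\sup_{Q\in\mathcal Q(\mathcal B_\infty)}\mathcal E_Q(\widehat F)\le n^{o(1)}\Big\{n^{-\frac{(\alpha+1)\beta^*}{(\alpha+2)\beta^*+1}}+J^{-(\alpha+1)\beta^*_\ell}\Big\}.$$
*No rule of any kind improves the exponent of the first term.*

*(ii) Take the infimum over rules with values in $\bigcup_\psi\mathcal T(\psi,J,U,s)$, and the supremum over all laws with $X\in\mathcal K$ and $h\in\mathcal B_\infty$. Then*
$$\inf_{\widehat F}\sup_Q\mathbb E\big(\widehat F(X)-h(X)\big)^2=n^{o(1)}\Big\{n^{-\frac{2\beta^*}{2\beta^*+1}}+J^{-2\beta_\ell^*}\Big\}.$$

**Remark 3.5** (Thresholds). Up to factors $n^{o(1)}$, posterior estimation reaches its unrestricted rate exactly when
$$J\ge n^{1/\{\beta_\ell^*(2+1/\beta^*)\}}.$$
For classification, the same expression with $\alpha+2$ in place of $2$ suffices. For example, mixed smoothness with $\beta_j=j$ gives $\beta^*=1$ and $\beta^*_\ell=4U+3$. The posterior then requires $n^{1/9}$ tokens without attention, and $n^{1/21}$ tokens when each token sees its two neighbors.

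## 4 Conclusion and limitations

The need for an expanding window is a property of the basis. A generic basis removes it, and the trimmed index $\beta_\ell^*$ measures how a wider window saves tokens.

The bases constructed here are highly oscillatory and require accurately computed scores. We claim neither robustness to measurement noise nor an efficient training algorithm, and we report no experiments. For misclassification, the lower bound in $J$ covers scores whose hinge risk is no worse than that of the constant score $1$. We have not proved it for every $J$-token classifier. Theorems 3.1, 3.2 and 3.4(ii) carry no such restriction.

## References

A. Averbuch, R. Coifman, D. Donoho, M. Israeli, and Y. Shkolnisky. A framework for discrete integral transformations I: the pseudopolar Fourier transform. *SIAM J. Sci. Comput.*, 30:764–784, 2008.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375, 2005.

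X. Dai, H.-G. Müller, and F. Yao. Optimal Bayes classifiers for functional data and density ratios. *Biometrika*, 104:545–560, 2017.

P. Geuchen, P. Salanevich, O. Schavemaker, and F. Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453, 2024.

S. Goreinov and E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*, 280:47–51, 2001.

K.-G. Grosse-Erdmann. Universal families and hypercyclic operators. *Bull. Amer. Math. Soc.*, 36:345–381, 1999.

A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

A. Krylov and M. Penkin. Universal approximation of continuous functionals on compact subsets via linear measurements and scalar nonlinearities. arXiv:2602.03290, 2026.

V. Maiorov. On best approximation by ridge functions. *J. Approx. Theory*, 99:68–94, 1999.

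M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

H.-G. Müller and F. Yao. Functional additive models. *J. Amer. Statist. Assoc.*, 103:1534–1544, 2008.

S. Okumoto and T. Suzuki. Learnability of convolutional neural networks for infinite dimensional input via mixed and anisotropic smoothness. In *ICLR*, 2022.

M. Sion. On general minimax theorems. *Pacific J. Math.*, 8:171–176, 1958.

M. Stinchcombe. Neural network approximation of continuous functionals and continuous functions on compactifications. *Neural Networks*, 12:467–477, 1999.

S. Takakura and T. Suzuki. Approximation and estimation ability of transformers for sequence-to-sequence functions with infinite dimensional input. In *ICML*, 2023.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

S. Wang, Y. Tian, and G. Cao. Minimax-optimal transformer classification for functional data with a dense–sparse phase transition. In *NeurIPS*, 2026. arXiv:2612.09337.

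## A Additional definitions and auxiliary results

**Lemma 1** (Frequency blocks). *Formula (2) holds. Let $W_T=\{w:\gamma(w)\le T\}$. As $T\to\infty$:*

1. *Each $w\in W_T$ is supported on $j\le CT^{1/\theta}$ and has at most $CT^{\theta_0}$ nonzero entries, for a fixed $\theta_0<1$.*
2. *$|W_T|=2^{o(T)}$, and $\sum_{w\notin W_T}2^{-b\gamma(w)}\le2^{-bT+o(T)}$ for each $b>0$.*
3. *$\mathcal B_\infty$ has sup-norm $\epsilon$-nets of log-cardinality at most $\epsilon^{-1/\beta^*-o(1)}$ as $\epsilon\to0$. Both $\mathcal B_\infty$ and $\mathcal B_2$ are equicontinuous.*

*Proof.* In the mixed case, sorting $w$ into nonincreasing order does not increase $\gamma(w)$. A nonincreasing $w$ is a nonnegative combination of the vectors $\mathbb 1_{[d]}$, and both $\gamma$ and $|\cdot|_{(\ell)}$ are additive on such combinations. This gives the first formula in (2). In the anisotropic case, $|w|_{(\ell)}\le\gamma(w)\sum_{j>\ell}1/\beta_j$, and $w_j=\lfloor T/\beta_j\rfloor$ gives equality in the limit.

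For $w\in W_T$ we have $\beta_jw_j\le T$. In the mixed case, $k$ nonzero entries also force $\gamma(w)\ge ck^{1+\theta}$. Part 1 follows, with $\theta_0=1/(1+\theta)$ in the mixed case and $\theta_0=1/\theta$ in the anisotropic case. Hence $\log|W_T|\le CT^{\theta_0}\log T$. The tail sum is at most $\sum_{k\ge0}|W_{T+k+1}|2^{-b(T+k)}$, which proves part 2.

For $\mathcal B_\infty$, truncation to $W_T$ has error at most $2^{-T+o(T)}$ and leaves at most $|W_T|2^{T/\beta^*}$ bounded coefficients. Rounding each to $O(T)$ bits gives the nets. For $\mathcal B_2$, Cauchy–Schwarz gives
$$\|\zeta_wf\|_\infty\le2^{|w|/2}\|\zeta_wf\|_2\le R2^{-(1-1/(2\beta^*))\gamma(w)}.$$
So both classes are uniformly approximated by bounded subsets of finite-dimensional spaces of continuous functions. They are therefore equicontinuous. □

**Lemma 2** (Realizing window sums). *Let $G_1,\dots,G_{J_0}$ be Lipschitz on $[-\rho,\rho]^\ell$. For every basis $\psi$ and $\delta>0$, some $F\in\mathcal T(\psi,J_0\ell,U)$ is uniformly within $\delta$ of*
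$$\sum_{k\le J_0}G_k\big(\langle x,\psi_{(k-1)\ell+1}\rangle,\dots,\langle x,\psi_{k\ell}\rangle\big).$$
*For $U=0$ it is attention-free. If $\ell$ is fixed and $J_0$, $1/\delta$, the sup-norms and the Lipschitz constants are at most $2^{O(T)}$, then its size is $O(T)$.*

*Proof.* Split the tokens into consecutive groups of length $\ell$. Let token $j$ contain $z_j=\sigma(\langle x,\psi_j\rangle)$, its group number, a one-hot code of its position in the group, and $\ell$ empty slots.

Head $i\in[\ell]$ uses the sum of the one-hot coordinates as its query and $\log2$ times the $i$th one-hot coordinate as its key. Its value writes $z_j$ into slot $i$. At the center of a group with values $z_{(1)},\dots,z_{(\ell)}$, slot $i$ then holds
$$y_i=\frac{z_{(i)}+\sum_{i'}z_{(i')}}{\ell+1},\qquad\text{so that}\qquad z_{(i)}=(\ell+1)y_i-\sum_{i'}y_{i'} .$$
A linear map of the center token thus recovers the group number $k$ and the vector $z$ of its values. For $\ell=1$ no head is needed. Give readout weight one to the centers and zero to the other tokens.

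On its compact domain, $\Psi(k,z)=G_k(\sigma^{-1}(z))$ is $L$-Lipschitz in the $1$-norm for some $L$. For a $\delta/(2J_0L)$-net $(p_i)$ of that domain, the function $\max_i\{\Psi(p_i)-L\|p-p_i\|_1\}$ is within $\delta/J_0$ of $\Psi(p)$. A ReLU network computes it by pairwise maxima, with depth logarithmic in the number of net points. Under the stated bounds, that number and $L$ are at most $2^{O(T)}$. □

**An anchor point.** The norm $\|f\|_\gamma=\sum_w2^{\gamma(w)}\|\zeta_wf\|_\infty$ dominates the sup-norm and the norms of both balls. Choose $x^\circ\in\mathcal K$ with $\xi_1(x^\circ)=-2b<0$. Choose a smooth function $f_0(z_1)$, compactly supported in $(0,\sigma(-b))$, with $\|f_0\|_\gamma\le(R\wedge1)/2$ and $b_0=f_0(\sigma(-2b))>0$.

We require $c_0\ge(2/b_0)^\alpha$. Assumption 1 then holds whenever mass $a^\alpha\le1$ lies where $|h|=a$ and the rest lies where $|h|\ge b_0/2$.

**A mollifier.** Fix a smooth probability density $\kappa$ supported in $[-1/8,1/8]$. Let $\kappa_r$ be the $r$-fold convolution of $r\kappa(r\,\cdot)$, which is supported in the same interval. Placing one derivative on each of $i$ factors gives
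$$\|\kappa_r^{(i)}\|_1\le(C_0r)^i,\qquad0\le i\le r.\tag{3}$$

## B Proofs

**Proof roadmap.** Theorem 3.1 uses the exclusive-or obstruction of Minsky and Papert [1969]. Theorem 3.2 uses the Baire method for universal objects [Grosse-Erdmann, 1999]. Its key step is that finitely many generic orthogonality constraints do not restrict linear functionals on $\mathcal K$, up to arbitrarily small error. The lower bound in Theorem 3.3 counts smoothed window functions in maximal-volume coordinates [Goreinov and Tyrtyshnikov, 2001]. The upper bound arranges frequencies as in a pseudopolar grid [Averbuch et al., 2008], then makes the directions orthonormal by a Naimark dilation.

### B.1 Proof of Theorem 3.1

Choose $0<\varrho\le b/2$ so that the four curves $x_{\pm\pm}=\varrho(\pm\psi_i\pm\psi_j)$ lie in $\mathcal K$. The anchor function $f_0\circ\mathcal G$ vanishes at them. Their images under $\mathcal G$ are distinguished by finitely many coordinates, each in $(0,1)$. Hence some trigonometric polynomial $P$ equals $1$ at the images of $x_{++},x_{--}$ and $-1$ at the other two.

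Put $a=b_0/(2\|P\|_\gamma)$ and $f=f_0+aP$. Give each of the four curves mass $a^\alpha/4$, and give the rest to $x^\circ$. This law belongs to $\mathcal Q(\mathcal B)$.

No window contains both $i$ and $j$, so (1) gives
$$F(x_{++})+F(x_{--})=F(x_{+-})+F(x_{-+}).$$
If all four curves were classified correctly, the left side would be nonnegative and the right side negative. Therefore $\mathcal E_Q(F)\ge a^{\alpha+1}/4$.

For (ii), take $i=1$, $j=2U+2$, $\varrho\asymp(U+1)^{-A}$ and
$$P(z)=\frac{\sin(2\pi z_1)\sin(2\pi z_j)}{\sin^2(2\pi\sigma(\varrho))}.$$
Then $\|P\|_\gamma\le C\varrho^{-2}2^{\beta_1+\beta_j}\le\exp\{C(U+1)^\theta\}$. □

### B.2 Proof of Theorem 3.2

**Lemma 3.** *There is a dense $G_\delta$ set of bases $\psi$ such that, for every $k$, the set $\{\lambda\psi_j:\lambda\in\mathbb R,\ j>k\}$ is dense in $\mathcal H$ for the norm $\|\cdot\|_{\mathcal K}$.*

*Proof.* For $v$ in a countable dense subset of $\mathcal H$ and $k\ge1$, let
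$$O_{v,k}=\{\psi:\|\lambda\psi_j-v\|_{\mathcal K}<1/k\text{ for some }j>k\text{ and }\lambda\in\mathbb R\}.$$
These sets are open. By Baire's theorem it suffices to show that each is dense.

Call a finite-dimensional subspace $V$ *transversal* if $V\cap\mathcal L=\{0\}$. Let $P$ be the orthogonal projection onto $V^\perp$. The subspace $P\mathcal L$ is a countable union of compact sets, so its complement is dense in the infinite-dimensional space $V^\perp$. If $V$ is transversal and $u\in V^\perp\setminus P\mathcal L$, then $V+\mathbb Ru$ is transversal. Indeed, $v'+tu\in\mathcal L$ with $v'\in V$ and $t\ne0$ would give $u\in P\mathcal L$.

Take any basis and any $N\ge k$. Apply Gram–Schmidt to its first $N$ vectors, moving each projected vector slightly off $P\mathcal L$ before normalizing. This gives orthonormal vectors $\psi_1,\dots,\psi_N$, arbitrarily close to the original ones, whose span $V$ is transversal.

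The function $\langle x,v-u\rangle$ is continuous and affine in each of $x$ and $u$, and $\mathcal K$ is compact and convex. The minimax theorem [Sion, 1958] therefore gives
$$\inf_{u\in V^\perp}\|v-u\|_{\mathcal K}=\max_{x\in\mathcal K}\ \inf_{u\in V^\perp}\langle x,v-u\rangle=0 .$$
For the last equality, the inner infimum is $-\infty$ unless $x\in V\cap\mathcal K=\{0\}$.

Choose a nonzero $u\in V^\perp$ with $\|v-u\|_{\mathcal K}<1/k$. Set $\psi_{N+1}=u/\|u\|_2$ and complete the basis. The result lies in $O_{v,k}$. □

*Proof of (i).* Finite sums $\sum_ia_ie^{\langle x,v_i\rangle}$ form an algebra that contains the constants and separates points. By Stone–Weierstrass they are dense in $C(\mathcal K)$.

Start with $\Phi_1=\Phi$. At stage $k$, choose such a sum $S$ with $\|\Phi_k-S\|_\infty\le2^{-k}$. Write $S$ as $N$ consecutive copies of $S/N$. For large $N$, every partial sum of the resulting list of exponentials has norm at most $\|S\|_\infty+2^{-k}$.

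By Lemma 3, we can replace the successive directions in this list by multiples of basis vectors, with increasing indices beyond all those used before. We do so with errors whose sup-norms sum to at most $2^{-k}$. Subtract the new sum from $\Phi_k$ to define $\Phi_{k+1}$.

Then $\|\Phi_{k+1}\|_\infty\le2^{1-k}$, and partial sums within stage $k$ have norm at most $\|\Phi_k\|_\infty+3\cdot2^{-k}$. Setting $a_j=0$ at unused indices gives a series that converges uniformly to $\Phi$. □

*Proof of (ii).* We imitate an arbitrary rule by an attention-free one. Fix $\delta>0$. Choose a finite continuous partition of unity $(\chi_i)$ on $\mathcal K$ and points $x_i\in\mathcal K$ such that $|h(x)-h(x_i)|\le\delta$ whenever $\chi_i(x)>0$ and $h\in\mathcal B$.

Quantize each training curve independently, setting $X'=x_i$ with probability $\chi_i(X)$. Apply the given rule to the quantized sample, and call the resulting classifier $\widehat C$. By (i) and Lemma 2, some attention-free $F$ is within $\delta$ of $\sum_i\chi_i\widehat C(x_i)$. There are only finitely many such targets, so this choice is measurable.

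Output $F-\upsilon$, where $\upsilon$ is drawn once, uniformly from $[-1,1]$. At each $x$, this score predicts $1$ with probability within $\delta/2$ of $\mathbb P(\widehat C(X')=1\mid X=x,\widehat C)$.

It remains to compare the law of $(X',Y)$ with a member of $\mathcal Q(\mathcal B)$. Resampling the label with mean $h(X')$ changes this law by at most $\delta$ in total variation. For $0<t\le1$,
$$\mathbb P(|h(X')|\le t)\le c_0t^\alpha+\delta',\qquad\text{where }\ \delta'=c_0\sup_{0<t\le1}\{(t+\delta)^\alpha-t^\alpha\}.$$
Note that $\delta'\to0$ as $\delta\to0$. Move mass $\delta'$ from the atoms with the smallest $|h|$ to a maximizer $x^*$ of $|h|$ on $\mathcal K$, keeping the posterior $h$. Call the resulting law $Q'$.

Assumption 1 holds for $Q'$ when $t<|h(x^*)|$, by construction. For $t\ge|h(x^*)|$, Assumption 1 for $Q$ already gives $c_0t^\alpha\ge1$. Hence $Q'\in\mathcal Q(\mathcal B)$.

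The law of $(X',Y)$ is within $\delta+\delta'$ of $Q'$ in total variation. The Bayes risks of $Q$ and $Q'$, each of the form $(1-\mathbb E|h|)/2$, differ by at most $\delta+\delta'$. Accounting for the $n$ training pairs and the test pair gives
$$\mathcal E_Q(F-\upsilon)\le\mathcal E_{Q'}(\text{given rule})+(n+3)(\delta+\delta').$$
Take suprema over $Q$ and let $\delta\to0$. The reverse inequality is immediate. □

### B.3 Proof of the lower bound in Theorem 3.3

Fix $w$ supported in $[d]$, where $d>\ell$, with $\gamma(w)/|w|_{(\ell)}<\beta_\ell^*+\delta/2$. Constants in this section may depend on $w$. For an integer $t\ge1$ put
$$N_j=2^{tw_j},\qquad\mathcal C=\prod_{j\le d}[N_j],\qquad N=|\mathcal C|,\qquad N_*=N2^{-t|w|_{(\ell)}}.$$
Thus $N_*$ is the largest product of $\ell$ of the $N_j$.

**Lemma 4** (Hypercube). *There are a linear map $x:\mathbb R^d\to\mathcal H$ and a number $a=ct^{-2d}2^{-t\gamma(w)}\le1/6$ with the following property. For each $\varsigma\in\{-1,1\}^{\mathcal C}$, some $h_\varsigma\in\mathcal B_\infty$ satisfies $h_\varsigma(x^\circ)=b_0$ and*
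$$x(y)\in\mathcal K,\qquad h_\varsigma(x(y))=a\varsigma_{\mathbf k}\qquad\text{for all }\mathbf k\in\mathcal C,\ y\in\mathbf k+[-1/8,1/8]^d .$$

*Proof.* Since $\mathcal L$ is dense, there are $x_1,\dots,x_d\in\mathcal L$ with $\xi_i(x_j)=\delta_{ij}$ for $i,j\le d$. For a small fixed $b_1>0$, the curve $x(y)=b_1\sum_jy_jx_j/N_j$ lies in $\mathcal K$ whenever all $|y_j|\le2N_j$.

Let $\chi$ be smooth, supported in $(-1/2,1/2)$, and equal to $1$ on $[-1/8,1/8]$. Define
$$u(z)=\sum_{\mathbf k\in\mathcal C}\varsigma_{\mathbf k}\prod_{j\le d}\chi\big(N_j\sigma^{-1}(z_j)/b_1-k_j\big),\qquad h_\varsigma=(f_0+au)\circ\mathcal G .$$
The supports of $f_0$ and $u$ are disjoint, which gives the stated values. The function $u$ is supported in a fixed compact subset of $(0,1)^d$, and $\|\partial^\mu u\|_\infty\le C_\mu\prod_jN_j^{\mu_j}$.

For $v\ge1$ and an integer $p\ge0$, the kernel
$$\sum_{2^{v-1}\le|m|<2^v}(2\pi\mathrm im)^{-p}e^{2\pi\mathrm imz}$$
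has $L^1$ norm at most $C_p(1+v)2^{-pv}$. This follows from summation by parts and the logarithmic $L^1$ bound for Dirichlet kernels. For a block $v$, apply this with a fixed $p\ge\beta_d+1$ in the coordinates where $v_j>tw_j$, and with $p=0$ in the others. We obtain
$$\|\zeta_vu\|_\infty\le C\prod_{j\le d}(1+v_j)2^{-p(v_j-tw_j)_+},$$
and $\zeta_vu=0$ unless $v$ is supported in $[d]$.

In both smoothness regimes, $\gamma(v)\le t\gamma(w)+\sum_j\beta_j(v_j-tw_j)_+$. Summing over $v$ gives $\|u\|_\gamma\le Ct^{2d}2^{t\gamma(w)}$. For small $c$ we therefore have $\|f_0+au\|_\gamma\le R\wedge1$. □

**Lemma 5** (Entropy of one window). *Let $r\ge2$. For measurable $G:\mathbb R^\ell\to[-1,1]$ and $A\in\mathbb R^{\ell\times d}$, put*
$$\widetilde G(y)=\int G(A(y+y'))\,\kappa_r^{\otimes d}(y')\,dy' .$$
*As $G$ and $A$ vary, the vectors $(\widetilde G(\mathbf k))_{\mathbf k\in\mathcal C}$ are covered by $\exp(CN_*r^{\ell+1})$ sup-norm balls of radius $3\cdot2^{-r}$.*

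*Proof.* By (3), $|\partial^\mu\widetilde G|\le(C_0r)^{|\mu|}$ for $|\mu|\le r$. After enlarging the row space and redefining $G$, we may assume that $A$ has rank $\ell$.

Choose a set $I$ of $\ell$ columns that maximizes $|\det A_I|\prod_{i\in I}N_i$. Regard $\Pi=A_I^{-1}A$ as a map into $\mathbb R^I\subset\mathbb R^d$. Then $A\Pi=A$, so $\widetilde G(y)=\widetilde G(\Pi y)$. Cramer's rule and maximality give $|\Pi_{ij}|\le N_i/N_j$. Hence $\Pi$ maps $\mathcal C$ into $\Omega=\prod_{i\in I}[-dN_i,dN_i]$.

Round the entries of $\Pi$ toward zero to multiples of $2^{-r}/(C_0r\ell dN_*)$. The rounded map still sends $\mathcal C$ into $\Omega$, and each value of $\widetilde G$ changes by at most $2^{-r}$. There are at most $\exp(CN_*r)$ choices of $I$ and the rounded matrix.

Cover $\Omega$ by $CN_*$ cubes of half-side $\varrho=1/(2eC_0\ell)$. On each cube, the Taylor polynomial of degree $r-1$ has error at most $(C_0r\ell\varrho)^r/r!\le2^{-r}$. In coordinates rescaled to $[-1,1]^\ell$, it has at most $r^\ell$ coefficients, each bounded by $e^r$. Rounding these to multiples of $2^{-r}r^{-\ell}$ adds an error of at most $2^{-r}$ and takes $O(r)$ bits per coefficient. □

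*Proof of the lower bound.* Let $\mathcal W$ be the class of functions $\sum_{j\le J}G_j(A_jy)$ with $A_j\in\mathbb R^{\ell\times d}$ and $|G_j|\le\Lambda=2^{Cs^2}/a$. By (1), it contains the constant $1$, as well as $F(x(y))$ and $F(x(y))/a$ for every admissible $F$ in every basis.

Set $r=\lceil\log_2(3000J\Lambda)\rceil$. For $\Phi\in\mathcal W$, let $m_{\mathbf k}(\Phi)=\int\Phi(\mathbf k+y')\kappa_r^{\otimes d}(y')\,dy'$ be its mean on cell $\mathbf k$. By Lemma 5, the vectors of cell means are covered by $\exp(CJN_*r^{\ell+1})$ balls of radius $10^{-3}$.

Choose the smallest $t$ with
$$Jr^{\ell+1}\le c_1N/N_*=c_12^{t|w|_{(\ell)}},$$
where $c_1$ is a small constant. Since $r\le C(s^2+\log J+t)$, for every $\delta_1>0$ this choice satisfies $2^{t|w|_{(\ell)}}\le C_{\delta_1}(Js^{2\ell+2})^{1+\delta_1}$. By the choice of $w$, we then have $a/5\ge\epsilon$ if the constant $c$ in the theorem is small enough.

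Draw the signs independently with $\mathbb P(\varsigma_{\mathbf k}=-1)=1/4$, so that their mean is $1/2$. Let a bar denote clipping to $[-1,1]$. Hoeffding's inequality and a union bound over the centers of the cover show that, for small $c_1$, some $\varsigma$ satisfies
$$\Big|\frac1N\sum_{\mathbf k}\big(\varsigma_{\mathbf k}-\tfrac12\big)\,\overline{m_{\mathbf k}(\Phi)}\Big|\le0.01\qquad\text{for all }\Phi\in\mathcal W.\tag{4}$$
Fix this $\varsigma$ and let $h=h_\varsigma$. Under $Q_1$, let $X=x(\mathbf k+y')$ with $\mathbf k$ uniform on $\mathcal C$ and $y'\sim\kappa_r^{\otimes d}$. Under $Q_2$, use this design with probability $a^\alpha$ and take $X=x^\circ$ otherwise. Then $Q_2\in\mathcal Q(\mathcal B_\infty)$.

*(a)* We have $(\varsigma_{\mathbf k}-\frac12)\varsigma_{\mathbf k}\ge\frac12$ and $|\varsigma_{\mathbf k}-\frac12|\le\frac32$. So (4), applied to $F/a$, gives
$$\frac32\cdot\frac1N\sum_{\mathbf k}|\varsigma_{\mathbf k}-m_{\mathbf k}(F/a)|\ge0.49.$$
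By Jensen's inequality, $\mathbb E_{Q_1}|F-h|\ge a/4\ge\epsilon$.

*(b)* Where $|h|\le1/2$, the conditional hinge risk of $F$ minus that of the constant $1$ is at least $h(1-\bar F)+|F-\bar F|/4$. At $x^\circ$ the constant is optimal. With all expectations under $Q_1$ and $e_0=\mathbb E|F-\bar F|$, the hypothesis of (b) thus implies
$$a\,\mathbb E[\varsigma_{\mathbf k}(1-\bar F)]+e_0/4\le0 .$$
The cell mean of $\bar F$ differs from $\overline{m_{\mathbf k}(F)}$ by at most the cell mean of $|F-\bar F|$. Applying (4) to $1$ and to $F$ gives
$$\mathbb E\big[(\varsigma_{\mathbf k}-\tfrac12)(1-\bar F)\big]\ge-0.02-\tfrac32e_0 .$$
Since $a\le1/6$, the last two displays yield $\mathbb E(1-\bar F)\le0.04$. Hence $Q_1(F<0)\le0.04$.

By (4) with $\Phi=1$, a proportion of at least $0.245$ of the cells is negative. So $F$ disagrees with the Bayes rule on a set of $Q_1$-mass at least $1/5$. It follows that $\mathcal E_{Q_2}(F)\ge a^{\alpha+1}/5\ge\epsilon^{\alpha+1}$. □

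### B.4 Proof of the upper bound in Theorem 3.3

Put $\Delta_0=\pi/(\rho+2)$ and $\varphi_u(t)=e^{2\pi\mathrm iu\sigma(t)}$.

**Lemma 6** (Expansion with a prescribed spacing). *Let $\varphi(t)$ be $\varphi_u(t)$ or $\varphi_u(t)e^{-\mathrm i\Delta_0t/2}$. Let $r\ge C(|u|+1)$ be an integer, and let $\Delta_0/2\le|\Delta|\le\Delta_0$. There are coefficients $|c_m|\le1$ such that*
$$\sup_{|t|\le\rho}\Big|\varphi(t)-\sum_{|m|\le Cr}c_me^{\mathrm im\Delta t}\Big|\le2^{-r}.$$

*Proof.* The function $\sigma$ is real on $\mathbb R$ and holomorphic with bounded derivative on the strip $|\operatorname{Im}t|\le1$. Hence $|\varphi(t)|\le e^{r|\operatorname{Im}t|}$ there. Cauchy's estimate on circles of radius $i/r$ gives $|\varphi^{(i)}|\le(er)^i$ on $\mathbb R$ for $i\le r$.

Multiply $\varphi$ by the cutoff $\mathbb 1_{[-\rho-1,\rho+1]}*\kappa_r$, which equals $1$ on $[-\rho,\rho]$. The product is supported within one period of length $2\pi/|\Delta|$. By (3), its $r$th derivative is at most $((C_0+e)r)^r$. Its Fourier coefficients therefore satisfy $|c_m|\le\min\{1,(C_1r/|m|)^r\}$. For large $C$, their sum over $|m|>Cr$ is at most $2^{-r}$. □

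*Proof of the upper bound.*

**Step 1: decomposition into windows.** Truncate $f$ to $W_T$, at a cost of at most $2^{-T+o(T)}$. The block $w=0$ is a constant and goes into the intercept. Put $r=\lceil(2+2/\beta^*)T\rceil$.

Fix a nonzero $w\in W_T$ with support $S$. Let $I\subset S$ hold the positions of its $\min(\ell,|S|)$ largest entries, fix $i\in I$, and put $r_j=\lceil C(2^{w_j}+r)\rceil$. The function $\zeta_wf\circ\mathcal G$ is a combination of $2^{|w|}$ products $\prod_{j\in S}\varphi_{u_j}(\xi_j)$, with coefficients bounded by $R$.

First apply the modulated case of Lemma 6 to the $i$th factor, with spacing $\Delta_0$ and order $r_i$:
$$\varphi_{u_i}(\xi_i)\approx\sum_{|k|\le Cr_i}c_ke^{\mathrm i\vartheta_k\xi_i},\qquad\vartheta_k=(k+\tfrac12)\Delta_0 .$$
Since $|\vartheta_k|\ge\Delta_0/2$, there is an integer $p=p(k)\in[0,CT]$ with $\Delta_0/2\le2^{-p}|\vartheta_k|\le\Delta_0$. Within the $k$th term, expand each factor $j\in S\setminus I$ with spacing $2^{-p}\vartheta_k$ and order $r_j$. The product becomes a combination, with coefficients of modulus at most one, of the functions
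$$\exp\Big\{\mathrm i\vartheta_k\Big(\xi_i+2^{-p}\sum_{j\in S\setminus I}m_j\xi_j\Big)\Big\}\prod_{j\in I\setminus\{i\}}\varphi_{u_j}(\xi_j),\qquad|m_j|\le Cr_j.\tag{5}$$
The error for one product is at most $2^{-r}+Cr_i\{(1+2^{-r})^{|S|}-1\}$. There are at most $|W_T|2^{T/\beta^*}$ products, and $r_i\le C2^{T/\beta^*}$. The total error is thus at most $2^{2T/\beta^*+o(T)-r}$, which is below $2^{-T}$ for large $T$.

**Step 2: counting windows.** Each function (5) depends on at most $\ell$ linear forms of $x$. These forms are determined by $(w,p,m)$ and do not depend on $f$. Group the terms by $(w,p,m)$ and take real parts. By Lemma 1, the number of groups satisfies
$$J_0\le CT\sum_{w\in W_T}\prod_{j\in S\setminus I}C(2^{w_j}+r)\le CT\,|W_T|\,(Cr)^{CT^{\theta_0}}\,2^{T/\beta^*_\ell}=2^{T/\beta_\ell^*+o(T)} .$$
Pad each group to $\ell$ forms with zeros, and list the representing vectors group by group as $v_1,\dots,v_{J_0\ell}\in\mathcal H$. Their norms are at most $2^{O(T)}$. So are the sup-norm and the global Lipschitz constant of each group's function.

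**Step 3: orthonormality.** Let $\Gamma$ be the Gram matrix of the $v_j$, and put $\lambda^2=\operatorname{tr}\Gamma$ and $B=(\mathrm{Id}-\Gamma/\lambda^2)^{1/2}$. Choose orthonormal vectors $e_1,\dots,e_{J_0\ell}$ that are orthogonal to every $v_j$ and to a finite $\delta$-net of $\mathcal K$. Define
$$\psi_j=v_j/\lambda+\sum_kB_{jk}e_k .$$
The Gram matrix of these vectors is $\Gamma/\lambda^2+B^2=\mathrm{Id}$, so they extend to an orthonormal basis. The second summand has norm at most one and is orthogonal to the net. Hence $\|\lambda\psi_j-v_j\|_{\mathcal K}\le\lambda\delta$.

Take $\delta=2^{-CT}$ with $C$ large. Replacing each $\langle x,v_j\rangle$ by $\lambda\langle x,\psi_j\rangle$ then costs at most $2^{-T}$ in total. Since $\lambda\le2^{O(T)}$, Lemma 2 gives an FT with $J_0\ell$ tokens, size $O(T)$ and error at most $2^{-T+o(T)}$. Finally, choose $T=(\beta_\ell^*-o(1))\log_2J$ so that $J_0\ell\le J$. □

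### B.5 Proof of Theorem 3.4

**Lower bounds.** Theorem 3.3(a) and Jensen's inequality give the term $J^{-2\beta_\ell^*+o(1)}$ in (ii), because $s=J^{o(1)}$ and $\delta$ is arbitrary.

For the terms in $n$, note that Lemma 4 holds for every nonzero $w$. Choose $w$ with $|w|/\gamma(w)$ close to $1/\beta^*$. Put mass $a^\alpha/N$ at each $x(\mathbf k)$ and the rest at $x^\circ$. Sign vectors that differ in one entry then give sample laws with Kullback–Leibler divergence at most $Cna^{\alpha+2}/N$. The smallest $t$ that makes this at most $1$ has
$$a=n^{-1/(\alpha+2+|w|/\gamma(w))+o(1)}.$$
With this divergence bound, Assouad's lemma [Tsybakov, 2009, Theorem 2.12] states that every estimator of the signs errs, for some $\varsigma$, on a fixed proportion of them in expectation. The excess risk is therefore at least $ca^{\alpha+1}$. The same construction with $\alpha=0$ gives squared error at least $ca^2$.

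**Upper bounds.** We use a standard consequence of Bernstein's inequality [Boucheron et al., 2005, Section 5]. Suppose the excess losses $D_F$ over a finite class $\mathcal N$ are bounded and satisfy $\mathbb ED_F^2\le C(\mathbb ED_F)^p$ with $p\in[0,1]$. Then the empirical risk minimizer has expected excess risk at most
$$2\min_{F\in\mathcal N}\mathbb ED_F+C\Big(\frac{1+\log|\mathcal N|}{n}\Big)^{1/(2-p)}.$$
The condition holds with $p=\alpha/(\alpha+1)$ for misclassification under Assumption 1, and with $p=1$ for squared loss.

Take an $\epsilon$-net of $\mathcal B_\infty$ from Lemma 1, and form $\mathcal N$ by replacing each member with its approximant from Theorem 3.3. Some $F\in\mathcal N$ is within $\epsilon'=\epsilon+J^{-\beta_\ell^*+o(1)}$ of $h$. Its excess misclassification risk is at most $c_0(\epsilon')^{\alpha+1}$, and its squared error is at most $(\epsilon')^2$. The choice $\epsilon=n^{-1/(\alpha+2+1/\beta^*)}$ proves (i), and $\epsilon=n^{-1/(2+1/\beta^*)}$ proves (ii). □

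The same argument proves the sufficiency claim after Theorem 3.1. For $T=C\log n$, the truncation to $W_T$ depends on the first $C(\log n)^{1/\theta}$ oracle scores. These fit in one window of that order, so Lemma 2 with $\psi=\phi$ and $J_0=1$ supplies the approximants.
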